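# Lower Bounds on Exact Penalties for Hashing With $t$-Wise Independent Bits

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wang, Li, and Shen make hashing with $c$ balanced, uncorrelated bits on $n$ samples continuous by means of an error bound with constant $n^{3/2}c^{3/2}$. We study how small such constants can be when the bits must be $t$-wise independent, their setting being $t=2$. Fix $t\ge2$, let $c$ be large, and let $n$ be a multiple of $2^t$ between a fixed power of $c$ and $2^{c^{1/5}}$. We construct a binary code that violates only one constraint, by the least possible amount, yet is $\Omega(c^t/\log^4n)$ bit flips away from every feasible code. A penalty that is exact for all 1-Lipschitz objectives must therefore charge $\Omega(c^{t/2}/\log^2n)$ for this violation. For $t=2$ we prove a nearly matching upper bound. In the stated range, it determines the optimal constant, $nc^{3/2}$, and all three penalty weights up to logarithmic factors.**

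***Index Terms*—Bohr set, error bound, exact penalty, learning to hash, orthogonal array.**

## I. Introduction

A hash code uses its bits efficiently when they are balanced and independent. Spectral hashing [2] weakened independence to uncorrelation, and many later models do the same. Wang, Li, and Shen [1] removed these constraints by exact penalties, treating one order at a time. Their error bound for balance has constant $1$, while their bound for uncorrelation has constant $n^{3/2}c^{3/2}$.

The second constant comes from allowing a single wrong inner product to cost as much as the diameter of the cube. One might expect a few flips to suffice, both for uncorrelation and for higher orders. We show that the worst-case number of flips is nearly as large as the total number of constraints.

The closest earlier results concern distributions. Improving on Alon *et al.* [3], O'Donnell and Zhao [4, Th. 1.1] showed that the total variation distance to $t$-wise independence is at most $e^t$ times the Euclidean norm of the moments of orders $1,\dots,t$. If columns could be split into fractions, one minimal violation would thus cost at most $(2e)^t$ columns. The obstruction found here is due to integrality.

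Other related work treats exact penalties for hashing on the Stiefel manifold [5], the existence of feasible codes [6], [7], and linear lower bounds on the distance between two Hadamard matrices [8]. Sensitivity lower bounds for integer programs [9] use specially designed constraint matrices, whereas our constraints are fixed. We know of no earlier lower bound, growing with $c$, on the cost of repairing one violated constraint.

Our contributions are the following.

1) For fixed $t\ge2$ and $n$ in the range above, one violated constraint can cost $\Omega(c^t/\log^4n)$ flips. This is the main result.
2) For $t=2$, we show that the exponent is optimal.
3) In the same range, we determine up to logarithmic factors which weights make the penalty of [1] exact.

Section II states the results. Section III proves the lower bound, and Section IV treats uncorrelated bits. Section V concludes.

*Notation:* We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the spectral norm, $d$ for Euclidean distance, and $d_H$ for Hamming distance. Logarithms have base 2. A *ternary* vector or matrix has entries in $\{0,\pm2\}$. The space of vectors supported on $A$ is $\mathbb R^A$.

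## II. Exact Penalties for the Hashing Problem

### A. General Hashing Problem

For $S\subseteq[c]$, put $\chi_S(x)=\prod_{i\in S}x_i$. The moments of a code $B=[b_1,\dots,b_n]$ are $M_S(B)=\sum_u\chi_S(b_u)$. The codes with $t$-wise independent bits form the set

$$\mathcal W_t=\{B\in\{\pm1\}^{c\times n}:M_S(B)=0\text{ for }1\le|S|\le t\}.$$

The sets $\mathcal V$ and $\mathcal W$ of [1] are $\mathcal W_1$ and $\mathcal W_2$.

Let $\varphi$ be a function on $[-1,1]^{c\times n}$ that vanishes on $\mathcal W_t\neq\emptyset$. We call $\varphi$ *exact* if, for every 1-Lipschitz $\mathcal L$, minimizing $\mathcal L+\varphi$ over the box gives the same value and solutions as minimizing $\mathcal L$ over $\mathcal W_t$. Then

$$\varphi\ge2d(\cdot,\mathcal W_t)\ \Longrightarrow\ \varphi\text{ is exact}\ \Longrightarrow\ \varphi\ge d(\cdot,\mathcal W_t).\tag{1}$$

The first implication follows by moving to a nearest feasible code. The second follows by taking $\mathcal L=\|\cdot-B\|$ for each $B$.

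### B. Main Results

**Theorem 1:** For each $t\ge2$ there is $C_t$ with the following property. Suppose that

$$c\ge C_t,\qquad c^{C_t}\le n\le2^{c^{1/5}},\qquad 2^t\mid n.\tag{2}$$

Then $\mathcal W_t\ne\emptyset$, and there is $X\in\{\pm1\}^{c\times n}$ whose only nonzero moment of order $1,\dots,t$ is $M_{[t]}(X)=2^t$, such that

$$d_H(X,\mathcal W_t)\ge\frac{c^t}{C_t\log^4n}.$$

For $t=2$, the bound holds for the distance to every sign matrix $Y$ with $YY^{\rm T}=nI$.

By (1), every exact penalty satisfies $\varphi(X)=\Omega(c^{t/2}/\log^2n)$.

For $t=2$, the penalty of [1] is $\eta_1\varphi_1+\eta_2\varphi_2+\eta_3\varphi_3$, where

$$\varphi_1=cn-{\rm tr}(BB^{\rm T}),\qquad\varphi_2=\|B\mathbf 1\|,\qquad\varphi_3=\|BB^{\rm T}\|-n\sqrt c.$$

**Theorem 2:** Put $\eta_0=\eta_1-\eta_3/\sqrt c$. There is an absolute constant $C$ such that the following hold.

(a) Let $c\ge2$, $4\mid n$, and $n\ge Cc\log^2c$. The penalty is exact if
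$$\eta_0\ge C\log c,\qquad\eta_2\ge Cc\log c,\qquad\eta_3\ge Cnc^{3/2}\log c.$$

(b) Under (2) with $t=2$, it is exact only if
$$\eta_0\ge\frac1C,\qquad\eta_2\ge\frac{c}{C\log^2n},\qquad\eta_3\ge\frac{nc^{3/2}}{C\log^2n}.$$

The same two bounds on $\eta_3$ apply to the least $\varsigma$ for which $d(B,\mathcal W_2)\le\varsigma\varphi_3(B)$ on $\mathcal W_1$.

*Remark 1:* In [1, Lemma 4], the factor $n^{3/2}$ can thus be reduced to $n\log c$, after which neither exponent can be lowered. Theorem 1 also forces $\Omega(c^{t-1}/\log^4n)$ columns to change. For $t\ge3$, this exceeds the size of an entire feasible code of BCH type, which has $O(c^{\lfloor t/2\rfloor})$ columns [10].

## III. Codes That Are Hard to Repair

We select the columns of $X$ from random points of a Bohr set, that is, a set on which several linear forms are nearly integers. Randomness forces any short repair to have low rank. The linear forms then exclude repairs of low rank.

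### A. Random Candidates

Implied constants in this section depend only on $t$. Choose $\epsilon,\delta,\alpha>0$ in this order, each sufficiently small in terms of $t$ and its predecessors. Then take $C_t$ large. "With high probability" means with probability tending to one as $c\to\infty$. Put

$$A=[t],\quad\ell=\log n,\quad\theta=c^{-t-1},\quad q=c^{t+2},\quad k=\lfloor\alpha c/\log c\rfloor,$$
$$\beta=(2\theta)^k,\qquad w=\lfloor\alpha^2c/\ell\rfloor,\qquad\rho=\alpha^5c/\ell^2.$$

Let $r$ and $b$ be the largest powers of two not exceeding $\alpha\rho/(8\ell)$ and $c/(3t)$, respectively. We shall exclude repairs with at most

$$D=\alpha rc^{t-1}/\ell\ \ge\ \alpha^7c^t/(16\ell^4)$$

flips. Note that $q^k$ and $1/\beta$ are $2^{O(\alpha c)}$, and that $r/\ell\to\infty$.

Two counting facts will recur. An affine space of dimension $j$ contains at most $a^j$ vectors with entries in a given $a$-element set. There are $2^{O(\sqrt\gamma\,ch)}$ ternary $c\times h$ matrices with at most $\gamma ch$ nonzero entries.

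Let $\mathbb T=\mathbb R/\mathbb Z$, and let $|\cdot|$ be the sup-distance to zero in $\mathbb T^k$. Choose $\Theta\in\mathbb T^{k\times c}$ uniformly. It maps linearly independent integer vectors to independent uniform points. Define

$$\mathcal S=\{x\in\{\pm1\}^c:|\Theta x|\le\theta\}.$$

Split $[c]$ into $t+1$ nearly equal *parts*. Split $\mathbb T^k$ into *cells* $(\xi+[0,1)^k)/q$, indexed by $\xi\in\mathbb Z_q^k$.

**Lemma 1:** With high probability, $\Theta$ is *regular* in the following sense.

(a) For each part $I$ and each cell, $\Theta$ maps $(1\pm\frac12)2^{|I|}q^{-k}$ of the sign patterns on $I$, extended by zero, into that cell.

(b) Each sign pattern on $j\le w$ coordinates, including $j=0$, occurs in $(1\pm2^{-c/4})2^{c-j}\beta$ points of $\mathcal S$.

*Proof:* Each count is a sum of indicators that are pairwise independent except for antipodal pairs. Its variance is therefore at most twice its mean. By Chebyshev's inequality, each of the $2^{O(\alpha c)}$ conditions fails with probability $2^{-\Omega(c)}$. ■

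For regular $\Theta$, draw $N=2n$ independent uniform *candidates* from $\mathcal S$. Sets of candidates always mean sets of distinct indices. The law of $h$ candidates has density at most

$$(2/\beta)^h=2^{O(\alpha ch)}\tag{3}$$

relative to $h$ uniform sign vectors.

### B. Attaining the Moments Exactly

Let $\chi(x)=(\chi_S(x))_{|S|\le t}\in\mathbb Z^p$, where $p\le c^t$. The next proof combines a bounded lattice basis, in the spirit of [6], with subset-sum doubling, in the spirit of [11], and the absorption method.

**Lemma 2:** For regular $\Theta$, with high probability both $ne_\emptyset$ and $ne_\emptyset+2^te_A$ are sums of $\chi$ over sets of candidates.

*Proof:* *Step 1: A basis.* Let $\Lambda$ consist of the $v\in\mathbb Z^p$ for which $2^{|S|}$ divides $\sum_{R\subseteq S}(-1)^{|R|}v_R$ whenever $|S|\le t$. It contains $2^t\mathbb Z^p$ and every $\chi(x)$. In particular, $2^t$ is the least possible size of a lone violation at $A$.

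Let $x^R$ denote $x$ with the coordinates in $R$ negated. For each $S$, choose any sign vector $x$ and put

$$g_S=\sum_{R\subseteq S}(-1)^{|R|}\chi(x^R).$$

Its coordinate $S'$ is $\pm2^{|S|}$ if $S\subseteq S'$, and zero otherwise. Clearing coordinates in order of increasing $|S|$ expresses each $v\in\Lambda$ as an integer combination of the $g_S$, with coefficients $O(\|v\|_\infty)$.

*Step 2: Moving into $\mathcal S$.* Define a law $\mu_\xi$ on sign vectors as follows. Choose one cell per part, uniformly subject to the indices summing to $\xi$. Fill each part with a uniform pattern mapped into its cell.

Given $x\sim\mu_\xi$ and $a\in\mathbb Z^k$, draw a replacement for each part from its cell shifted by $-a$. Replacing the parts in $R\subseteq[t+1]$ gives a vector $x_R\sim\mu_{\xi-|R|a}$. Every monomial of degree at most $t$ misses a part, so

$$\sum_{R\subseteq[t+1]}(-1)^{|R|}\chi(x_R)=0.\tag{4}$$

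Put $c'=c-2t-3$. Independently and uniformly draw $\xi\in\{-c',\dots,c'\}^k$ and an offset $\zeta\in\{0,\dots,q-1\}^k$. Let $x\sim\mu_{\xi+\zeta}$. Expand $\chi(x)$ by (4), taking $a$ to be $\zeta/(t+1)$ rounded toward zero, and repeat with the new offsets. Each new offset has sup-norm at most $t\|\zeta\|_\infty/(t+1)+1$.

After $O(\log c)$ levels, there are $Q=c^{O(1)}$ terms, with offsets of sup-norm at most $t+2$. Their sign vectors lie in $\mathcal S$. The offsets are independent of $\xi$, so by Lemma 1 each of these vectors takes any given value with probability at most

$$2^{t+1-c}q^k(2c'+1)^{-k}=O(1/|\mathcal S|).$$

The initial $x$ takes every value with probability $\Omega(2^{-c})$.

Suppose that $\mathcal C\subseteq\mathcal S$ omits at most a fraction $1/(cQ)$ of $\mathcal S$. For all but an $O(1/c)$ fraction of sign vectors $x$, the vector $\chi(x)$ is then a signed sum of $Q$ members of $\chi(\mathcal C)$. Hence each $g_S$ can be chosen as a signed sum of at most $2^tQ$ such members.

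*Step 3: Switches.* Reserve $2^{t+1}cp^2Q$ batches of $N_0$ candidates. A batch *covers* $x$ if $\chi(x)$ is a difference of two subset sums of its $\chi$-vectors. As a batch is drawn, its number of subset sums doubles whenever the next candidate is uncovered. This number never exceeds $(2N_0+1)^p$. The uncovered fraction of $\mathcal S$ is nonincreasing, so its final expectation is at most $p\log(2N_0+1)/N_0$.

For a suitable $N_0=c^{O(1)}$, with high probability Step 2 applies to the set $\mathcal C$ covered by all batches. Use a separate batch for each term. For every $S$, we obtain $2cp$ pairs of candidate sets whose $\chi$-sums differ by $g_S$, with all sets disjoint. Select the first set in half of these pairs and the second set in the others. Switching selections can add any combination of the $g_S$ with integer coefficients in $[-cp,cp]$.

*Step 4: Rounding.* Let $v$ be the target minus the selected sum. Let $\Sigma$ be the average of $\chi\chi^{\rm T}$ over the $N'$ unreserved candidates. For large $C_t$, we have $\|v/N'-e_\emptyset/2\|_1=o(1)$. By Lemma 1(b) and Hoeffding's inequality, with high probability all entries of $\Sigma-I$ are $o(1/p)$. Thus

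$$\lambda_s=\chi(x_s)^{\rm T}\Sigma^{-1}v/N'=\tfrac12+o(1),\qquad\sum_s\lambda_s\chi(x_s)=v.$$

A vertex of the set of solutions in $[0,1]^{N'}$ has at most $p$ fractional coordinates. Rounding it leaves an error in $\Lambda$ of sup-norm at most $p$, which the switches remove. ■

The first target gives $\mathcal W_t\ne\emptyset$. The second defines the code $X$.

### C. A Short Repair Has Low Rank

We first prove an anticoncentration bound for sums of tensors.

**Lemma 3:** Let $j\ge1$, and let $r_0\le h\le r_0b^{j-1}$, where $r_0$ and $h\ge4^j$ are powers of two. Suppose that fixed vectors $d_1^0,\dots,d_h^0$ split into groups of $r_0$ linearly independent vectors. For $1\le e\le j$, let

$$d_s^e=d_s^{e-1}\otimes z_s^e+a_s^e,$$

where the $z_s^e\in\{\pm1\}^b$ are independent and uniform, and $a_s^e$ depends only on earlier rounds. Then $\sum_sd_s^j$ takes any given value with probability at most $j2^{-bh/4^j}$.

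*Proof:* Put $h_e=h/4^e$ and $r_e=\min\{r_0(b/4)^e,h_e\}$. For $e\le j-1$, we seek $h_e$ of the vectors $d_s^e$ that split into independent groups of size $r_e$.

Given these for some $e<j-1$, reveal $h_e/2$ of the corresponding $z_s^{e+1}$ one at a time, building new groups successively. Let $V$ be the span of the unfinished group, so $\dim V<r_eb/4$. Some old group has more than $r_e/2$ unrevealed members. For those members, the spaces

$$Z_s=\{z\in\mathbb R^b:d_s^e\otimes z\in V\}$$

satisfy $\sum_s\dim Z_s\le\dim V$, by independence. Reveal a member with $\dim Z_s<b/2$. The event $d_s^{e+1}\in V$ confines $z_s^{e+1}$ to a translate of $Z_s$, so it has conditional probability at most $2^{-b/2}$. If it does not occur, add this vector to the unfinished group.

We obtain $h_{e+1}$ successes except with probability at most $2^{h_e/2-bh_e/8}\le2^{-bh_e/16}$. Finally, $r_{j-1}=h_{j-1}$, so the selected $d_s^{j-1}$ are all independent. Given the other variables, the value of the sum determines their $h_{j-1}$ vectors $z_s^j$. ■

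We use this lemma modulo a subspace $L$. There is a set $I$ of $\dim L$ coordinates and a linear map $\Pi z=z_{I^c}-Tz_I$ with kernel $L$. Given $x_I$, the image of a uniform sign vector $x$ is a shifted uniform sign vector. If $P$ projects orthogonally onto $L^\perp$, the equation

$$\sum_{s=1}^h(Px_s)^{\otimes t}=\sum_{u=1}^h(Py_u)^{\otimes t}\tag{5}$$

is equivalent to the same equation with $\Pi$ in place of $P$.

The next lemma handles repairs that rewrite columns completely. The scale $c^{t-1}$ for random point sets also appears in [3]. Here the conclusion must hold for every choice of candidates.

**Lemma 4:** Let $t\ge3$ and let $\Theta$ be regular. With high probability, the following holds for every $L$ spanned by at most $\alpha\rho$ ternary vectors and every $\rho<h\le D/(\epsilon c)$. If $h$ candidates $x_s$ and sign vectors $y_u$ satisfy (5), then the $y_u$ can be reordered, and individually negated when $t$ is even, so that $\sum_sd_H(x_s,y_s)\le\epsilon ch$.

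*Proof:* The choices of $L$ and of the indices, together with (3), contribute a factor $2^{O(\alpha ch)}$. It therefore suffices to fix $L$ and $h$, take uniform sign vectors $x_s$, and prove a failure probability of $2^{-\Omega(\delta^2ch)}$. Note that $h=o(c^{t-1})$.

*Step 1: A test polynomial.* For sign vectors $v_1,\dots,v_h$ and $z$, put

$$\kappa_s(z)=\frac{\langle v_s,Pz\rangle}{c},\qquad f_s(z)=\frac{t!}{c^t}\sum_{|S|=t}\chi_S(v_s)\chi_S(Pz).$$

For $j\ge2$, the $j$th power sum of the numbers $v_{s,i}(Pz)_i$ has magnitude at most $c^{j/2}$. Newton's identities give

$$f_s=\kappa_s^t+O(1/c),\qquad|f_s|=O\big((|\kappa_s|+c^{-1/2})^t\big).$$

Call $(v_s)$ *good* if

- $|\langle v_s,v_{s'}\rangle|\le c^{2/3}$ for all $s\ne s'$;
- $\|v_s-Pv_s\|\le\delta\sqrt c$ for all $s$;
- $\big|\sum_{s:|\kappa_s(z)|\le\delta^2}f_s(z)\big|\le\delta$ for all sign vectors $z$.

A uniform tuple is good with high probability. Hoeffding's inequality gives the first condition. It also bounds all inner products of the $v_s$ with an orthonormal basis of $L$ by $\ell$, which gives the second.

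For the third, fix $z$, and put $g=\sqrt c\,\kappa_s$ and $Z=f_s1_{\{|\kappa_s|\le\delta^2\}}$. The variable $g$ is 1-subgaussian and $\mathbb Ef_s=0$, so $\mathbb EZ$ is exponentially small in $c$. Since $t\ge3$, we have $|Z|=O(\delta^2(1+g^2)/c)$. For $\lambda=\pm2c/\delta$, it follows that

$$\mathbb Ee^{\lambda Z}\le1+|\lambda\mathbb EZ|+\lambda^2\,\mathbb E\big[Z^2e^{(1+g^2)/8}\big]=1+O(\lambda^2c^{-t}).$$

As $h\lambda^2c^{-t}=o(c)$, the condition fails at $z$ with probability at most $2e^{-2c+o(c)}$. Sum over the $2^c$ choices of $z$.

For a good tuple, put $G(z)=\{s:|\kappa_s(z)|>\delta^2\}$. Any set of at most $3\delta^{-4}$ of the $v_s$ has Gram matrix of spectral norm at most $(1+o(1))c$. Hence $|G(z)|\le2\delta^{-4}$, and

$$\sum_{s\in G(z)}\kappa_s(z)^2\le1+\delta,\qquad f(z):=\sum_sf_s(z)=\sum_{s\in G(z)}\kappa_s(z)^t+O(\delta).\tag{6}$$

Moreover, $\kappa_s(z)$ is within $\delta$ of $1-2d_H(z,v_s)/c$.

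*Step 2: Locating the $y_u$.* A subset of $\{\pm1\}^M$ of measure at least $1/2$ is within $\delta M$ flips of all but a fraction $2e^{-\delta^2M/2}$ of the cube [12]. We may therefore assume that some good tuple satisfies $\sum_sd_H(x_s,v_s)\le\delta ch$. By (6),

$$f(x_s)\ge1-O\big(\delta+d_H(x_s,v_s)/c\big).$$

Indeed, when $d_H(x_s,v_s)\le c/4$, the term $\kappa_s^2$ leaves only this much for the other squares. Otherwise, use $f\ge-2$.

For even $t$, choose the sign of each $y_u$ so that its largest $|\kappa_s|$ is attained by a nonnegative value. Let $s(u)$ maximize $\kappa_s(y_u)$. Since $t\ge3$, (6) gives

$$f(y_u)\le\max\{\kappa_{s(u)}(y_u),0\}+O(\delta)\le1-d_H(y_u,v_{s(u)})/c+O(\delta).$$

By (5), $\sum_sf(x_s)=\sum_uf(y_u)$. Thus $\sum_ud_H(y_u,v_{s(u)})=O(\delta ch)$.

*Step 3: The assignment is nearly onto.* There are $2^{O(\sqrt\delta\,ch)}$ choices for the map $s(\cdot)$ and the differences $v_s-x_s$ and $y_u-v_{s(u)}$. Once these are fixed, each $y_u$ is a fixed translate of $x_{s(u)}$.

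Suppose that the map misses more than $\epsilon h/2$ indices. Select $h'\in(\epsilon h/4,\epsilon h/2]$ of them, with $h'$ a power of two, and condition on all other $x_s$. Then (5) prescribes the sum of $(\Pi x_s)^{\otimes t}$ over the selected indices. Restrict the tensor factors to $t$ disjoint blocks of $b$ coordinates. Lemma 3, with $j=t$, $r_0=1$, and $d_s^0=1$, bounds the probability by $2^{-\Omega(\epsilon ch)}$. This outweighs the number of choices.

Outside these events, match each index in the range of $s(\cdot)$ to one preimage, and match the rest arbitrarily. The cost is at most $O(\delta ch)+\epsilon ch/2\le\epsilon ch$. ■

Let $\mathcal Y$ consist of the sign matrices $Y$ with $YY^{\rm T}=nI$ whose tensor $\sum_uy_u^{\otimes t}$ equals that of a feasible code. It contains $\mathcal W_t$. It is closed under column permutations and, for even $t$, column negations. Choose $Y\in\mathcal Y$ nearest to $X$, and put $\Delta=Y-X$. Tensor entries with repeated indices are moments of lower order, so

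$$0\ne\Gamma:=\sum_ux_u^{\otimes t}-\sum_uy_u^{\otimes t}\in(\mathbb R^A)^{\otimes t}.\tag{7}$$

**Lemma 5:** For regular $\Theta$, with high probability $d_H(X,Y)\le D$ implies ${\rm rank}\,\Delta\le2\rho$.

*Proof:* Start with $L=\mathbb R^A$. Put $H=\{u:\Delta_u\notin L\}$ and $h=|H|$, and stop if $h\le\rho$. Otherwise, take a maximal family of disjoint groups of $4r$ columns in $H$, each independent modulo $L$. Stop if they cover at least half of $H$. If they do not, add the uncovered columns to $L$ and repeat.

Each repetition halves $h$ and raises $\dim L$ by less than $4r$. Thus $\dim L\le t+4r\ell\le\alpha\rho$ throughout. If we stop with $h\le\rho$, the rank bound follows. We show that the other outcome is unlikely.

By (7), the columns in $H$ satisfy (5). They contain at most $\epsilon ch$ flips. This is immediate if $h\ge D/(\epsilon c)$, which always holds for $t=2$. Otherwise it follows from Lemma 4 and the choice of $Y$.

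Fix $h$ and put $h^*=\min\{h,rc^{t-2}\}$. Consider the data consisting of $L$, the candidate indices in $H$, and $(\Delta_u)_{u\in H}$. Sparsity bounds the number of choices by $2^{O(\sqrt\epsilon\,ch)}$. Listing all flips bounds it by $2^{O(D\ell)}$. It is therefore at most $2^{O(\sqrt\epsilon\,ch^*)}$.

Fix these data and the map $\Pi$. The image of each group has a nonsingular minor on $4r$ coordinates. Keeping each coordinate with probability $1/2$ retains at least $r$ of them, except with probability $e^{-r/2}$. As $r/\ell\to\infty$, there is a coordinate set $J_0$ on which every group has rank at least $r$, and which leaves room for disjoint blocks $J_1,\dots,J_{t-1}$ of size $b$.

Select groups of $r$ columns that are independent on $J_0$, with total size a power of two $h'$ satisfying $\min\{h/16,rb^{t-2}\}\le h'\le rb^{t-2}$. Condition on all other candidates. For the selected ones, put

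$$d_u^e=\bigotimes_{i=0}^e\big(\Pi(x_u+\Delta_u)\big)_{J_i}-\bigotimes_{i=0}^e(\Pi x_u)_{J_i}.$$

Then $d_u^0=(\Pi\Delta_u)_{J_0}$. For uniform $x_u$, conditioned outside $J_1,\dots,J_{t-1}$, these tensors obey the recursion of Lemma 3. That lemma with $j=t-1$, followed by (3), shows that (5) has probability $2^{-\Omega(ch^*)}$. A union bound over the data and $h$ completes the proof. ■

### D. Excluding Repairs of Low Rank

Call a ternary vector *light* if it has at most $w$ nonzero entries, and *heavy* otherwise. Call $v\in\mathbb Z^c$ *resonant* if $\|v\|_\infty\le c^t$ and $|\Theta v|\le1/(2c)$.

**Lemma 6:** With high probability over $\Theta$ and the candidates, the following hold.

(a) Any $w$ candidates and any $w$ standard basis vectors are jointly linearly independent.

(b) For each space spanned by at most $2\rho$ ternary vectors, fewer than $w$ candidates become sign vectors on adding some heavy vector of that space.

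(c) Let $1\le j\le w$, and let $U_0$ be spanned by at most $w$ candidates. No space spanned by $U_0$, $\mathbb R^A$, and at most $j$ light vectors contains $j$ resonant vectors independent modulo $U_0$.

*Proof:* For (a), there are $2^{O(w\ell)}=2^{O(\alpha^2c)}$ choices. A given candidate lies in the span of the other chosen vectors with probability at most $2^{2w}/|\mathcal S|$.

For (b), a given heavy vector prescribes more than $w$ signs of the candidate. By Lemma 1(b), the failure probability is at most

$$3^{2\rho c}\big(N3^{2\rho}2^{1-w}\big)^w=o(1).$$

For (c), fix $h\le w$ candidate indices and the light vectors. By (a), we need only consider linearly independent values of the candidates. Fix such values, and fix $j$ integer vectors independent modulo their span. Averaging over $\Theta$, the probability that $\Theta$ is regular, the candidates take these values, and the $j$ vectors are resonant is at most

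$$\beta^hc^{-kj}\big(2^{1-c}/\beta\big)^h=2^{h-ch}c^{-kj}.$$

There are at most $2^{ch}$ choices of values. For each, the space has dimension at most $3w$, so there are at most $(2c^t+1)^{3wj}$ choices of the $j$ vectors. Including the indices and light vectors, the total is at most $2^{O(\alpha^2cj)}2^{-\alpha cj/2}$. Its sum over $j\ge1$ is $o(1)$. ■

*Proof of Theorem 1:* Fix an outcome for which the preceding lemmas hold, and suppose that $d_H(X,Y)\le D$. Then ${\rm rank}\,\Delta\le2\rho$, so fewer than $w$ columns of $\Delta$ are heavy. Let $U_0$ be spanned by the corresponding columns of $X$. Let $U$ be spanned by $U_0$, $\mathbb R^A$, and the light columns of $\Delta$.

Let $K$ be the column space of $X\Delta^{\rm T}$. Each column of this matrix is a signed sum of at most $2D\le c^t/2$ points of $\mathcal S$, and so is resonant. The matrix

$$F=XX^{\rm T}-YY^{\rm T}=-X\Delta^{\rm T}-\Delta Y^{\rm T}\tag{8}$$

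has trace zero and is supported on $A\times A$.

First, $K\subseteq U$. Indeed, if $z\perp U$, then $Fz=0$, so $\|X^{\rm T}z\|=\|Y^{\rm T}z\|$. These two vectors agree at light columns, and the first vanishes at heavy columns. The second must vanish there too. Thus $\Delta^{\rm T}z=0$, and (8) gives $z\perp K$.

Next, substituting $Y=X+\Delta$ in (8) gives

$$z^{\rm T}Fz=-\|\Delta^{\rm T}z\|^2\qquad\text{for }z\perp K.\tag{9}$$

Taking $z\perp K+\mathbb R^A$ shows that every column of $\Delta$ lies in $K+\mathbb R^A$. Put $j=\dim((K+U_0)/U_0)\le2\rho$. Then $U$ is spanned by $U_0$, $\mathbb R^A$, and at most $j$ light vectors. It also contains $j$ resonant vectors independent modulo $U_0$. Lemma 6(c) forces $j=0$, so $K\subseteq U_0$.

By Lemma 6(a), vectors orthogonal to $U_0$ take arbitrary values on $A$. Hence (9) makes $F$ negative semidefinite, and its zero trace gives $F=0$. Now (9) places all columns of $\Delta$ in $U_0$. By Lemma 6(a), the light ones are zero. Every changed column therefore has $x_u,y_u\in U_0$, and $\Gamma\in U_0^{\otimes t}$. Since $U_0\cap\mathbb R^A=\{0\}$, this contradicts (7).

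Thus $d_H(X,\mathcal Y)>D$. For $t=2$, the set $\mathcal Y$ consists of all sign matrices with $YY^{\rm T}=nI$. ■

## IV. Penalty Weights for Uncorrelated Bits

### A. Repairing a Code

We use three standard estimates.

- **(F1)** A $b\times b$ matrix with independent centered entries bounded by 2 has expected squared spectral norm $O(b)$ [13, Th. 4.4.5].
- **(F2)** If $y\in\mathbb R^b$ has subgaussian norm $O(1)$ and $I/2\preceq\mathbb Eyy^{\rm T}\preceq2I$, a sum of $s\ge b$ independent copies of $yy^{\rm T}$ has expected spectral deviation $O(\sqrt{sb})$ from its mean [13, Th. 4.7.1].
- **(F3)** Sample without replacement from positive semidefinite matrices of order and spectral norm at most $m$. Suppose that the expected sum has spectrum in $[\mu,\mu']$, and let $0<\gamma<1$. The sum has spectrum in $[(1-\gamma)\mu,(1+\gamma)\mu']$ except with probability $2me^{-\gamma^2\mu/(3m)}$ [14, Th. 2.2].

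For a power of two $a$, let $H_a$ be the Sylvester Hadamard matrix. Define

$$R_1=0,\qquad R_{2a}=\begin{pmatrix}R_a&R_a+I\\R_a-I&-R_a\end{pmatrix}.$$

These skew conference matrices have signs off the diagonal and satisfy $R_aR_a^{\rm T}=(a-1)I$. The parameters of Section III are no longer in force.

**Lemma 7:** Let $m\ge4$ be a power of two. Let $F$ be symmetric of order $m$, with zero diagonal and entries divisible by 4. There is an $m\times s$ sign matrix $Y$ with $YY^{\rm T}=sI+F$, where $m\mid s$ and $s=O(\|F\|_{\rm op}+m\log^2m)$.

*Proof:* We append columns in stages, subtracting their off-diagonal Gram matrix from $F$. Suppose that $F$ is block diagonal with $g$ blocks $F_\nu$ of order $2b$. Put $\Phi=\|F\|_{\rm op}+m\log m$. We halve the block size using $O(\Phi)$ columns.

*Coarse step.* Choose a multiple $s'$ of $2b$ in $[\Phi/g,2\Phi/g]$, and put $M=F_\nu/(4gs')$. Following Krivine [15], let $\Sigma=I+\sin(\pi M/2)$, with the sine taken entrywise. The spectral norm is submultiplicative under entrywise products, so $\|\Sigma-I\|_{\rm op}\le\sinh(\pi/8)<1/2$.

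The sign $y$ of an $N(0,\Sigma)$ vector has covariance $I+M$. It is $O(1)$-subgaussian: after splitting off an independent $N(0,I/2)$ summand, its coordinates are conditionally independent, with means that are Lipschitz functions of a Gaussian vector.

By (F2), choose a $2b\times s'$ sign matrix $Y_\nu$ with Gram matrix within $O(\sqrt{s'b})$ of $s'(I+M)$. Tensor it with row $\nu$ of $H_g$, stack the results, and append four copies. The remainder has the same blocks, entries divisible by 4, and spectral norm $O(\sqrt{\Phi m})$.

*Expansion into digits.* List the first halves of the blocks before the second halves. Write the cross block as $4G$. Then $G$ is integral of order $m/2=2^J$ and block diagonal with blocks of order $b$. For $0\le j\le J$, put

$$\omega_j=\max\{1,2^j/b\},\qquad T_j=\omega_jI\otimes H_{\min\{b,2^j\}}.$$

Each $T_j^{-1}T_{j+1}$ is $2I$ or $I\otimes H_2\otimes I$. By Hoeffding's inequality, we may change the signs of the rows of $G$ so that $T_J^{-1}G$ has entries $O(\sqrt{\Phi\log m/m})$. These sign changes are undone in the columns constructed below.

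By (F1) and randomized rounding within blocks, choose integer matrices

$$Z^{(J)}=T_J^{-1}G-E_J,\qquad Z^{(j)}=T_j^{-1}T_{j+1}E_{j+1}-E_j\quad(j<J),$$

where each $E_j$ has entries in $(-1,1)$ and spectral norm $O(\sqrt b)$. Then $G=\sum_jT_jZ^{(j)}+E_0$, and integrality forces $E_0=0$. The matrix $Z^{(j)}$ has entries of magnitude at most $a_j$ and spectral norm $O(a_j\sqrt b)$. Here $a_j=2$ for $j<J$, and $a_J$ is an integer of order $\sqrt{\Phi\log m/m}$.

Write each entry in the blocks of $2Z^{(j)}$ as a sum of $2a_j$ signs, independently and randomly ordered. By (F1), applied blockwise, we obtain

$$2Z^{(j)}=\sum_{i=1}^{2a_j}Z_i,\qquad\Big\|\sum_iZ_i^{\rm T}Z_i\Big\|_{\rm op}=O(a_jb),$$

where each $Z_i$ is block diagonal with sign blocks of order $b$.

*Exact step.* Pair the $Z_i$. For a pair $Z_1,Z_2$, put $U=I\otimes H_{2^j}$ and $V_i=Z_i^{\rm T}(I\otimes H_{\omega_j}\otimes I_b)$. These are block diagonal with sign blocks. For block order $a$, the matrix $R_{m/(2a)}\otimes H_a$ has the complementary support and a scalar Gram matrix. Let $U'$ and $V'$ be these complements, and append the sign matrix

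$$\begin{pmatrix}U+U'&U-U'&U+U'&U-U'\\V_1+V'&V_1-V'&V_2-V'&V_2+V'\end{pmatrix}.$$

Its upper Gram block is scalar, and its cross block is $2T_j(Z_1+Z_2)$. Its lower block is a scalar matrix plus $2\omega_j(Z_1^{\rm T}Z_1+Z_2^{\rm T}Z_2)$, whose entries are divisible by 4.

Together, these $2m\sum_ja_j=O(\Phi)$ columns remove $4G$. The remainder has blocks of order $b$ and spectral norm

$$O(\sqrt{\Phi m\log m})\le\Phi/2+O(m\log m).$$

It vanishes after $\log m$ stages. The values of $\Phi$ sum to $O(\|F\|_{\rm op}+m\log^2m)$ for the original $F$. ■

**Lemma 8:** Let $c,n$ be as in Theorem 2(a). Append a row of ones to a sign matrix $B$ to obtain $X$, and put $E=XX^{\rm T}-nI$. Then replacing $O(\|E\|_{\rm op}+c\log^2c)$ columns turns $B$ into a member of $\mathcal W_2$.

*Proof:* It suffices to make the rows of an arbitrary $(c+1)\times n$ sign matrix $X$ orthogonal, since negating new columns restores the last row. Let $m$ be the least power of two above $c$. Fix a small absolute $\gamma>0$ and then a large $C'$. Take the least $s\equiv4\pmod m$ with $s\ge C'(\|E\|_{\rm op}+m\log^2m)$.

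Suppose that $s\le n$. By (F3), some $s$ columns have Gram matrix within $3\gamma s$ of $sI$. Delete them. Append the entrywise product of the remaining columns and three columns of ones. Each row now has length divisible by 4 and an even number of negative entries, so all inner products are divisible by 4.

The off-diagonal Gram matrix has spectral norm at most $\|E\|_{\rm op}+3\gamma s+4m$. After padding it to order $m$, Lemma 7 cancels it with at most $s-4$ columns. Copies of the first $c+1$ rows of $H_m$ fill the remaining positions.

If $s>n$, replace every column. A feasible code exists by the first case, applied to the first $c+1$ rows and $n$ columns of $[H_m\ H_m\ \cdots]$, for which $\|E\|_{\rm op}\le m$. ■

### B. Proof of Theorem 2

Put $G=BB^{\rm T}$, $g=\|G-({\rm tr}\,G/c)I\|$, and $\psi=\varphi_3+\varphi_1/\sqrt c$. The penalty equals $\eta_0\varphi_1+\eta_2\varphi_2+\eta_3\psi$. Since $\|G\|^2=g^2+({\rm tr}\,G)^2/c$,

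$$\psi=\|G\|-\frac{{\rm tr}\,G}{\sqrt c}\ge\frac{g^2}{g+2n\sqrt c}\ge\frac{\min\{g,g^2\}}{3n\sqrt c}.\tag{10}$$

For (a), round $B$ to a nearest sign matrix $\bar B$. Row $i$ changes in $\ell_1$-norm by at most $n-G_{ii}\le\varphi_1/c+g$. Hence $\|B-\bar B\|\le\varphi_1$, and every moment of $\bar B$ of order one or two has magnitude at most

$$\sigma=3g+2\varphi_1/c+\varphi_2.$$

If $\sigma<1$, then $\bar B$ is feasible. Otherwise, Lemma 8 with $\|E\|_{\rm op}\le c\sigma$ gives $d(\bar B,\mathcal W_2)=O(\sigma c\log c)$. Considering the largest summand of $\sigma\ge1$ and using (10), we get $\sigma=O(n\sqrt c\,\psi+\varphi_1/c+\varphi_2)$. In both cases,

$$d(B,\mathcal W_2)\le O(\log c)\,\big(\varphi_1+c\varphi_2+nc^{3/2}\psi\big).$$

Now (1) proves (a). Restricting to $\mathcal W_1$ gives the upper bound on $\varsigma$.

For (b), the code $X$ of Theorem 1 has $d(X,\mathcal W_2)=\Omega(c/\log^2n)$, while

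$$\varphi_1=\varphi_2=0,\qquad\varphi_3=\sqrt{n^2c+32}-n\sqrt c\le16/(n\sqrt c).$$

This bounds $\varsigma$ and, by (1), $\eta_3$.

Next, multiply rows $2,\dots,c$ of $X$ entrywise by its first row. The new code has $\varphi_1=\varphi_3=0$ and $\varphi_2=4$. Given any repair of it, multiply rows $2,\dots,c$ by the first row of $X$ again and restore that first row. The result has orthogonal rows and differs from $X$ by no more flips than the repair used. The last assertion of Theorem 1 therefore bounds $\eta_2$.

Finally, move two opposite entries in one row of a feasible code toward zero by $\tau$. As $\tau\to0$, the distance to $\mathcal W_2$ is $\sqrt2\,\tau$, while $\varphi_1=4\tau+O(\tau^2)$, $\varphi_2=0$, and $\psi=O(\tau^2)$. Thus $\eta_0\ge\sqrt2/4$. ■

## V. Conclusion

For every fixed $t\ge2$ and in the range (2), one minimal violation of $t$-wise independence can require $\Omega(c^t/\log^4n)$ flips. For uncorrelated bits, this bound is tight up to logarithmic factors and fixes the weights needed in [1]. We have not proved a matching upper bound for $t\ge3$. The results are asymptotic and concern worst-case objectives, so they do not rule out smaller weights for a particular data set.
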